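# A Short Proof of the Ensemble Performance Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Printz and Servan-Schreiber modeled catecholamine release as an increase in the gain of a neuron's activation function. Their Ensemble Performance Theorem concerns a network that averages many units with independent, identically distributed inputs. It states that if the network's error rates satisfy one of three comparisons with those of a network of step-function units, then a sufficient increase in gain improves signal detection in every sufficiently large network.

The original proof takes eleven lemmas and invokes Cramér's Theorem. We prove the full theorem from two short classical lemmas, both proved here. The only limit in the gain that we need is the convergence of a unit's mean output. The argument also shows that one gain and one network size serve for any compact set of thresholds satisfying the hypothesis.

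**Keywords:** neural networks, signal detection, gain, ensemble effect, Hoeffding's inequality

## 1 Introduction

Dopamine and norepinephrine appear to make neurons more responsive to their inputs. Servan-Schreiber, Printz and Cohen [9, 10] represented this change as a steepening of the activation function, and asked when it helps a network tell signal from noise.

The mathematics behind their account is in the report of Printz and Servan-Schreiber [8], which proves three theorems. The Constant Optimal Performance Theorem and the Chain Performance Theorem have brief proofs. The central result is the Ensemble Performance Theorem. It gives conditions under which a large population of parallel units benefits from higher gain, although a single unit cannot. The only proof of it that we know is the original one. That proof expresses error rates through Cramér's Theorem, establishes locally uniform convergence of moment generating functions, traps the maximizers of the resulting variational problems in a compact set, and ends with three cases.

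In this paper we show that these steps are unnecessary. Among all outputs in $[0,1]$ with a given mean, a binary output has the worst exponential error rate. As the gain grows, a unit's output tends to a binary one. So the errors at high gain can be bounded using the mean alone, and the bound tends to exactly the rate that appears in the theorem's hypothesis.

Our tools are old. The bound is Hoeffding's [5, Theorem 1], which extends Chernoff's [2]; see Mulzer [7] for a survey of proofs. The existence of the rates follows from Fekete's subadditivity argument [3], which Lanford [6] brought to large deviations, and which we use in the form given by Cerf and Petit [1]. Our contribution is to observe that these two facts suffice.

Section 2 fixes the model. Section 3 states the theorem and explains the idea, and Section 4 proves it. For completeness, Section 5 gives the other two theorems of [8]. Section 6 compares the proofs and notes what is left undone, and Section 7 concludes. The reader needs only Markov's inequality, the bounded convergence theorem and a crude form of Stirling's formula.

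## 2 Network Models and Signal Detection

In this section we recall the setting of [8] and fix notation. We write $\mu(Y)$ for the mean of a random variable (rv) $Y$.

### 2.1 The Network and Its Task

An *activation family* consists of strictly increasing functions $f_G:\mathbb R\to(0,1)$, one for each *gain* $G>0$. As $G\to\infty$, they converge almost everywhere to the step function $f_\infty$, which equals $1$ on $[0,\infty)$ and $0$ elsewhere. (In [8] the convergence is also monotone. We do not use this.)

A network has $N$ units. Their inputs are independent copies of an rv $X_S$ when the signal is present, and of an rv $X_A$ when it is absent. Both rvs have densities. For $0<G\le\infty$ put

$$Y_{GS}=f_G(X_S),\qquad Y_{GA}=f_G(X_A).$$

The network's output, $Z_{GS}$ or $Z_{GA}$, is the average of the $N$ unit outputs. The limiting rvs $Y_{\infty S}$ and $Y_{\infty A}$ take only the values $0$ and $1$, and have means

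$$S^+=\Pr(X_S\ge0),\qquad A^+=\Pr(X_A\ge0).$$

The network reports a signal when its output reaches a threshold $\theta$. Its *performance* is the expected payoff

$$E_G(\theta)=\lambda+\alpha\Pr(Z_{GS}\ge\theta)-\beta\Pr(Z_{GA}\ge\theta).$$

The constants $\lambda$ and $\alpha,\beta\ge0$ come from the payoffs and prior probabilities. The task is *non-trivial* if $\alpha,\beta>0$. We write $E_G^\star=\sup_\theta E_G(\theta)$ for the optimal performance, and call a threshold *optimal* if it attains this value. These quantities all depend on $N$.

At finite gain $f_G$ is injective, so the unit outputs have no atoms, and neither do their averages. Hence $E_G(\theta)=\lambda+\alpha-L_G(\theta)$, where the *loss*

$$L_G(\theta)=\alpha\Pr(Z_{GS}\le\theta)+\beta\Pr(Z_{GA}\ge\theta)$$

weighs the chance of a miss and the chance of a false alarm.

### 2.2 Rate Numbers

Let $Y$ be an rv with values in $[0,1]$, and let $Y_1,Y_2,\dots$ be independent copies of it. Define

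$$T_N(\theta,Y)=\Pr(Y_1+\dots+Y_N\ge N\theta),\qquad r(\theta,Y)=\lim_{N\to\infty}T_N(\theta,Y)^{1/N}.$$

Lemma 1 will show that the limit exists. Both kinds of error are tails of this form:

$$\Pr(Z_{GA}\ge\theta)=T_N(\theta,Y_{GA}),\qquad \Pr(Z_{GS}\le\theta)=T_N(1-\theta,\,1-Y_{GS}).$$

Their *rate numbers*, for $0<G\le\infty$, are

$$\gamma_{GA}=r(\theta,Y_{GA}),\qquad \gamma_{GS}=r(1-\theta,\,1-Y_{GS}).$$

These are the numbers written $\gamma(\theta,Y_{GA})$ and $\gamma(\theta,Y_{GS})$ in [8]. We write $\Gamma_G=\max\{\gamma_{GA},\gamma_{GS}\}$ for the worse of the two, leaving the dependence on $\theta$ implicit.

## 3 What the Theorem Means

Here is the result we shall prove.

> **Theorem (Ensemble Performance)** *Fix an activation family, a non-trivial task and a finite gain $G$. Let $\Theta$ consist of the real $\theta$ at which at least one of the following holds:*
>
> 1. $\gamma_{\infty A}<\gamma_{GA}$ *and* $\gamma_{\infty S}<\gamma_{GS}$;
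> 2. $\gamma_{\infty S}<\gamma_{GS}$ *and* $\gamma_{\infty A}<\gamma_{GS}$;
> 3. $\gamma_{\infty A}<\gamma_{GA}$ *and* $\gamma_{\infty S}<\gamma_{GA}$.
>
> *For each $\theta\in\Theta$ there are $G_0>G$ and $N_0$ such that $E_{G'}(\theta)>E_G(\theta)$ for all finite $G'\ge G_0$ and all $N\ge N_0$. If $\theta$ is also optimal at gain $G$ for such an $N$, then $E^\star_{G'}>E^\star_G$ for that $N$.*

The statement in [8] asks only for one $G'>G$. There, as here, the gain and the network size may depend on $\theta$; see [8, Section 4.2.4].

The three conditions amount to one. Each of them implies $\Gamma_\infty<\Gamma_G$. Conversely, this inequality gives condition 2 or condition 3, according to which rate number attains $\Gamma_G$. Thus

$$\Theta=\{\theta:\Gamma_\infty<\Gamma_G\}.\tag{1}$$

In words, the dominant error of a network of step functions must decay at a better exponential rate than the dominant error of the given network.

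The difficulty is to get from infinite gain back to a finite gain $G'$ that works for all large $N$. For this we need an upper bound on the errors that holds for every $N$, varies continuously with the gain, and has the right exponential rate at infinite gain. Hoeffding's bound has all three properties.

## 4 Ensemble Performance Theorem: Proof

We begin by checking that rate numbers exist. Next we prove Hoeffding's bound, together with its sharpness for binary rvs. The theorem follows by placing a number between $\Gamma_\infty$ and $\Gamma_G$. We end with a uniform version.

Throughout, $Y$ takes values in $[0,1]$, and $T_N$ stands for $T_N(\theta,Y)$.

**Lemma 1 (Existence of Rate Numbers)** *For every real $\theta$, the limit $r(\theta,Y)$ exists and equals $\sup_m T_m^{1/m}$.*

**Proof:** If $T_1=0$, then $Y<\theta$ almost surely and every $T_N$ vanishes. Otherwise fix $m$, and divide the $N$ summands into $q=\lfloor N/m\rfloor$ blocks of length $m$ and $j<m$ blocks of length one. If every block has average at least $\theta$, so does the whole. Hence $T_N\ge T_m^{\,q}\,T_1^{\,j}$, and so $\liminf_N T_N^{1/N}\ge T_m^{1/m}$. Take the supremum over $m$; no term of the sequence exceeds it. ∎

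For $0<\theta<1$ and $0\le p\le1$, define

$$b(\theta,p)=\Big(\frac{\nu}{\theta}\Big)^{\theta}\Big(\frac{1-\nu}{1-\theta}\Big)^{1-\theta},\qquad\text{where }\nu=\min\{p,\theta\}.$$

This function is continuous on $(0,1)\times[0,1]$.

**Lemma 2 (Binary Outputs Are Worst)** *Let $0<\theta<1$, $p=\mu(Y)$ and $b=b(\theta,p)$.*

*(a) $T_N\le b^N$ for every $N$.*

*(b) If $Y$ takes only the values $0$ and $1$, then $r(\theta,Y)=b$.*

**Proof:** (a) If $p\ge\theta$ then $b=1$, and if $p=0$ then $T_N=0$. So suppose $0<p<\theta$, and set $s=\theta/p$ and $t=(1-\theta)/(1-p)$. Then $s>t>0$ and $s^\theta t^{1-\theta}=1/b$. By convexity of the exponential, $s^Yt^{1-Y}\le sY+t(1-Y)$, and the right side has mean $sp+t(1-p)=1$. By independence,

$$W=\prod_{i=1}^N s^{Y_i}t^{1-Y_i}$$

therefore has mean at most $1$. Since $s>t$, the event $\sum Y_i\ge N\theta$ forces $W\ge(s^\theta t^{1-\theta})^N=b^{-N}$. Markov's inequality gives $T_N\le b^N$.

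(b) Now $\sum Y_i$ is binomial. Lowering its success probability from $p$ to $\nu$ cannot increase its upper tail. Keeping only the term $k=\lceil N\theta\rceil$ of that tail, we get

$$T_N\ge\binom Nk\nu^k(1-\nu)^{N-k}.$$

Since $k/N\to\theta$ and $\log n!=n\log n-n+o(n)$, we have $\binom Nk^{1/N}\to\theta^{-\theta}(1-\theta)^{-(1-\theta)}$. So the $N$th root of the right side tends to $b$. Together with (a), this proves the claim. ∎

We can now prove the result stated in Section 3.

**Theorem 1 (Ensemble Performance)** *Let the task be non-trivial and let $\theta\in\Theta$. There are $G_0>G$ and $N_0$ such that $E_{G'}(\theta)>E_G(\theta)$ for all finite $G'\ge G_0$ and all $N\ge N_0$. If $\theta$ is optimal at gain $G$ for such an $N$, then $E^\star_{G'}>E^\star_G$ for that $N$.*

**Proof:** By (1), we can choose $c$ with $\Gamma_\infty<c<\Gamma_G\le1$. Then $0<\theta<1$, because $\theta\le0$ would give $\gamma_{\infty A}=1$, and $\theta\ge1$ would give $\gamma_{\infty S}=1$.

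The inputs have densities, so $f_{G'}(X)\to f_\infty(X)$ almost surely for $X=X_A$ and for $X=X_S$. By bounded convergence, $\mu(Y_{G'A})\to A^+$ and $\mu(Y_{G'S})\to S^+$ as $G'\to\infty$. The continuity of $b$ and Lemma 2(b) now give

$$
\begin{aligned}
b\big(\theta,\mu(Y_{G'A})\big)&\to b(\theta,A^+)=\gamma_{\infty A}<c,\\
b\big(1-\theta,1-\mu(Y_{G'S})\big)&\to b(1-\theta,1-S^+)=\gamma_{\infty S}<c.
\end{aligned}
$$

Choose $G_0>G$ so that both left sides are at most $c$ for $G'\ge G_0$. Lemma 2(a), applied to each kind of error, yields

$$L_{G'}(\theta)\le(\alpha+\beta)\,c^N\qquad\text{for all }G'\ge G_0\text{ and all }N.\tag{2}$$

At gain $G$, on the other hand, one of the two error probabilities has $N$th root tending to $\Gamma_G>c$. That probability divided by $c^N$ tends to infinity, and its weight $\alpha$ or $\beta$ is positive. So for some $N_0$,

$$L_G(\theta)>(\alpha+\beta)\,c^N\qquad\text{for all }N\ge N_0.\tag{3}$$

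By (2) and (3), $E_{G'}(\theta)>E_G(\theta)$. If $\theta$ is optimal at gain $G$, then $E^\star_{G'}\ge E_{G'}(\theta)>E_G(\theta)=E^\star_G$. ∎

This completes the proof of the theorem. Printz and Servan-Schreiber point out that the optimal threshold moves with $N$, and for this reason they ask for a version in which $G'$ and $N$ do not depend on $\theta$ [8, Section 4.2.4]. The same argument supplies one on compact sets.

**Corollary (Uniformity in the Threshold)** *Let the task be non-trivial. Then $\Theta$ is open, and for each compact $K\subseteq\Theta$, a single pair $G_0,N_0$ serves in Theorem 1 for all $\theta\in K$. In particular, $E^\star_{G'}>E^\star_G$ whenever $G'\ge G_0$, $N\ge N_0$, and the $N$-unit network at gain $G$ has an optimal threshold in $K$.*

**Proof:** Fix $\theta\in\Theta$ and choose $c$ as above. Suppose $\gamma_{GA}>c$; the case $\gamma_{GS}>c$ is the mirror image. Then $T_m(\theta,Y_{GA})>c^m$ for some $m$. This tail is continuous in the threshold, since the output has no atoms, and $b$ is continuous too. So there are $0<\theta_1<\theta<\theta_2<1$ with

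$$T_m(\theta_2,Y_{GA})>c^m,\qquad b(\theta_1,A^+)<c,\qquad b(1-\theta_2,1-S^+)<c.$$

By Lemma 1, the first inequality gives $r(\theta_2,Y_{GA})>c$.

Raising the threshold cannot increase the chance of a false alarm or decrease the chance of a miss. Hence $\Gamma_\infty<c<\Gamma_G$ throughout $[\theta_1,\theta_2]$, and $\Theta$ is open. For the same reason, every $\theta'\in[\theta_1,\theta_2]$ satisfies

$$L_{G'}(\theta')\le\alpha\,T_N(1-\theta_2,1-Y_{G'S})+\beta\,T_N(\theta_1,Y_{G'A}),\qquad L_G(\theta')\ge\beta\,T_N(\theta_2,Y_{GA}).$$

Estimating the right sides as in Theorem 1, we obtain (2) and (3) on the whole interval with one $G_0$ and one $N_0$. Finitely many intervals $(\theta_1,\theta_2)$ cover $K$. Take the largest $G_0$ and the largest $N_0$. ∎

## 5 The Other Two Theorems: Proofs

In this section we record the remaining results of [8]. The proofs are condensed forms of the original ones, and we claim no new idea in them. The first rests on the familiar fact that a strictly increasing transformation of an observation does not change the available trade-offs between hits and false alarms [4].

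**Theorem 2 (Constant Optimal Performance)** *If $N=1$, then $E_G^\star$ is the same for every finite gain $G$.*

**Proof:** For each $\theta$, the set $\{f_G\ge\theta\}$ agrees, up to one point, with $(x,\infty)$ for some $x\in[-\infty,\infty]$. Every such $x$ occurs: take $\theta=f_G(x)$ if $x$ is finite, and $\theta=0$ or $\theta=1$ otherwise. The inputs have no atoms, so

$$E_G^\star=\sup_{x\in[-\infty,\infty]}\big\{\lambda+\alpha\Pr(X_S>x)-\beta\Pr(X_A>x)\big\}.$$

The right side does not involve $G$. ∎

A *chain* is a single unit whose output is $Y+V$ in place of $Y$. As in the model of [8, Section 3.2], the noise $V$ has a density. It is independent of the input, and its distribution function $F$ depends neither on the gain nor on the presence of the signal. The hypotheses below are those of [8] with denominators cleared.

**Theorem 3 (Chain Performance)** *Consider a chain at threshold $\theta$ and finite gain $G$, with $\alpha+\beta>0$. Put $d=F(\theta)-F(\theta-1)$, $u=\Pr(Y_{GA}>\theta)$ and $v=\Pr(Y_{GS}\le\theta)$. If*

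$$u\,\big(F(\theta)-F(0)\big)>d\,A^+\qquad\text{and}\qquad d\,S^+>F(\theta)-v\,F(0),$$

*then $E_{G'}(\theta)>E_G(\theta)$ for all sufficiently large $G'$.*

**Proof:** We have $\Pr(Y+V\le\theta)=\mu\big(F(\theta-Y)\big)$, and $F$ is continuous. So by bounded convergence, as $G'\to\infty$ the chance of a miss tends to $F(\theta)-dS^+$, and the chance of correctly reporting no signal tends to $F(\theta)-dA^+$. At gain $G$, the monotonicity of $F$ and the hypotheses give

$$
\begin{aligned}
\mu\big(F(\theta-Y_{GS})\big)&\ge vF(0)>F(\theta)-dS^+,\\
\mu\big(F(\theta-Y_{GA})\big)&\le(1-u)F(\theta)+uF(0)<F(\theta)-dA^+.
\end{aligned}
$$

Thus both error probabilities are strictly smaller at all large $G'$ than at $G$. ∎

## 6 Critical Review

In this section we say where the savings come from, and then what our argument leaves undone.

### 6.1 Comparison with the Earlier Proof

Section 6 of [8] shows that the rate numbers at gain $G'$ converge to those at infinite gain. This requires an exact formula for each rate number, and then control of that formula as the distribution changes.

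The theorem needs less. At the original gain $G$ it needs no formula, since the hypothesis already bounds $\Gamma_G$ from below. At the new gain $G'$ it needs only an upper bound. An exact value is required only at infinite gain, where the network is tossing coins and one binomial coefficient provides it. This removes Cramér's Theorem, the uniform convergence of moment generating functions, and the localization of maxima. Equation (1) removes the three cases. The argument also covers $A^+=0$ and $S^+=1$, which lie outside the hypotheses of [8, Lemmas 11 and 12].

One could instead shorten the original proof by quoting Cramér's formula $r(\theta,Y)=\inf_{\xi\ge0}\mu(e^{\xi(Y-\theta)})$, in the form proved in [1], and applying bounded convergence at a nearly optimal $\xi$. That would leave most of the work inside the quotation. The proof in Section 4 quotes no result from large deviation theory.

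### 6.2 Limits of Our Analysis

Our choice of $G_0$ is explicit in terms of $c$ and two means, but we give no estimate of $N_0$. That number depends on how quickly the errors at gain $G$ approach their exponential rate.

The Corollary gives uniformity on compact subsets of $\Theta$, and we do not claim it on all of $\Theta$. Nor does anything here bear on the size of the ensemble effect in real nervous systems.

## 7 Summary and Conclusion

We have proved the Ensemble Performance Theorem in full from two elementary facts. Tail probabilities of averages have exponential rates, and among outputs in $[0,1]$ with a given mean, the binary one has the worst rate. The passage from infinite to finite gain, which occupies most of the original proof, then reduces to the convergence of two means. The same estimates hold uniformly on compact sets of admissible thresholds.

## References

[1] R. Cerf and P. Petit. A short proof of Cramér's theorem in ℝ. arXiv:1002.3496, 2010.

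[2] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

[3] M. Fekete. Über die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten. *Mathematische Zeitschrift*, 17:228–249, 1923.

[4] D. M. Green and J. A. Swets. *Signal Detection Theory and Psychophysics*. Wiley, 1966.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[6] O. E. Lanford. Entropy and equilibrium states in classical statistical mechanics. In *Lecture Notes in Physics* 20. Springer, 1973.

[7] W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

[8] H. Printz and D. Servan-Schreiber. *Foundations of a Computational Theory of Catecholamine Effects*. Technical Report CMU-CS-90-105, Carnegie Mellon University, 1990.

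[9] D. Servan-Schreiber, H. Printz, and J. D. Cohen. The effect of catecholamines on performance: from unit to system behavior. In *Advances in Neural Information Processing Systems 2*, pages 100–108, 1989.

[10] D. Servan-Schreiber, H. Printz, and J. D. Cohen. A network model of catecholamine effects: gain, signal-to-noise ratio, and behavior. *Science*, 249:892–895, 1990.
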